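# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL POINT METHOD IN SMOOTH UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Alber, Burachik and Iusem for the proximal point method, applied to a continuous convex functional which attains its minimum on a closed convex set. The space is assumed to be uniformly convex and smooth, and the regularization parameters to be bounded above. Estimates of duality mappings are replaced by one observation: if the Lyapunov functional of two points is small, then the norm is almost constant between them. Neither uniform smoothness nor a positive lower bound on the parameters is needed. As in the original theorem, weak convergence of the whole sequence is obtained when the duality mapping is weakly sequentially continuous. A separate argument shows that this mapping may have any gauge, which covers $\ell^p$ for $1<p<\infty$.

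## 1. Introduction

The proximal point method minimizes a convex functional by solving a sequence of regularized problems, each centered at the solution of the preceding one. Its theory in Hilbert spaces goes back to Martinet [11] and Rockafellar [14], and a global rate for the functional values was found by Güler [8]. Chen and Teboulle [6] obtained the same rate in finite dimension with a Bregman distance in place of the squared norm.

Let $B$ be a real Banach space which is uniformly convex and smooth, let $\Omega\subset B$ be nonempty, closed and convex, and let $f:B\to\mathbb R$ be convex and continuous. We are concerned with the problem

$$\min_{x\in\Omega} f(x). \tag{1.1}$$

Its solution set is denoted by $X^*$ and its optimal value by $f^*$. Let $J:B\to B^*$ be the normalized duality mapping. Following Alber [1], put

$$W(x,z)=\|x\|^2-2\langle Jx,z\rangle+\|z\|^2,\qquad \Pi_\Omega(y)=\operatorname{argmin}_{z\in\Omega}W(y,z).$$

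Given $x^0\in\Omega$ and parameters $\lambda_k>0$, the method of Alber, Burachik and Iusem [2] obtains $x^{k+1}$, together with an auxiliary point $y\in B$, from the system

$$0\in\partial f(x^{k+1})+\lambda_k(Jy-Jx^k),\qquad x^{k+1}=\Pi_\Omega(y). \tag{1.2}$$

Their main result, [2, Theorem 4.1], consists of seven assertions about this sequence. In this paper we derive all seven from textbook convex analysis and the definition of uniform convexity. We keep the classical Lyapunov scheme, and simplify the Banach space arguments which support it.

Section 2 recalls the theorem and compares the proofs. Sections 3 and 4.1 contain the complete proof. Sections 4.2 and 5 are supplements, on the convergence rate and on duality mappings with a gauge.

## 2. Previous results in a Banach space

By a weak accumulation point we mean the weak limit of a subsequence.

**Theorem 2.1.** [2] *Let $B$ be uniformly convex and uniformly smooth, let $x^*\in X^*$, and let $0<\lambda_k\le\lambda$. Then method (1.2) has the following properties:*

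(i) *$\{x^k\}$ is well defined and bounded;*

(ii) *$\lambda_k^{-1}(f(x^{k+1})-f^*)\to0$;*

(iii) *every weak accumulation point belongs to $X^*$;*

(iv) *$f(x^k)\downarrow f^*$;*

(v) *if $\inf_k\lambda_k>0$, then $\|x^{k+1}-x^k\|\to0$;*

(vi) *if $\inf_k\lambda_k>0$, then $\langle u^k,x^k-x^*\rangle\to0$ for suitable $u^k\in\partial f(x^k)$;*

(vii) *if $J$ is weakly sequentially continuous, then $\{x^k\}$ converges weakly to a point of $X^*$.*

The bound $\lambda_k\le\lambda$ is the standing convention (1.4) of [2]. Lower semicontinuity of $f$ is used tacitly there, and for a finite convex functional on $B$ it is equivalent to continuity.

The proof in [2] obtains the iterates from a surjectivity theorem for monotone operators and an equivalence with a second algorithm. Items (v) and (vi) rest on estimates of $J$, quoted from [1], which involve the moduli of convexity and smoothness and Figiel's constant. Related methods were analyzed by Butnariu and Iusem [4] for totally convex Bregman functions, by Kamimura, Kohsaka and Takahashi [9] for maximal monotone operators, and by Bùi and Combettes [3] for sums of such operators.

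The geometric fact behind (v) is that, on bounded sets, $\|x-z\|$ is small whenever $W(x,z)$ is small. This is well known; see [1], [5], and Kamimura and Takahashi [10], who deduce it from the inequality of Zălinescu and Xu for the squared norm (see [16]). The arguments closest to ours are those of Prüß [13] and Sipoş [15, Theorem 3.4]. They bound the symmetric quantity $\langle Jx-Jz,x-z\rangle$ from below using only the definition of uniform convexity. The first works with sequences and limits, and the second by contradiction, with a chain of estimates involving auxiliary constants.

Our proof departs from [2] at three places.

1. Item (v) comes from Lemma 3.1 below, which applies the inequality already needed for boundedness along a whole segment. We have not seen this argument elsewhere. It also gives the bound of [15] in smooth spaces (Remark 3.3).
2. Item (vi) needs no argument of its own, because the pairing in question is the middle term of the basic inequality (4.1). The analogous observation for monotone inclusions appears in [3, Proposition 2.5(iii)].
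3. System (1.2) is solved directly, by one minimization and one use of the sum rule.

The remaining ideas are borrowed. The three-point identity and its use are due to Chen and Teboulle [6]. Inequality (3.1) and Lemma 3.2 are from [1]. The proof of (vii) is Opial's argument [12], as adapted in [2]. All of these are proved below.

## 3. The Banach space setting

From now on $B$ is uniformly convex and smooth. The first assumption means that

$$\delta(\varepsilon):=\inf\left\{1-\left\|\frac{x+z}2\right\| : \|x\|\le1,\ \|z\|\le1,\ \|x-z\|\ge\varepsilon\right\}>0$$

for $0<\varepsilon\le2$. The second means that the norm is Gâteaux differentiable away from the origin. We use only the following textbook facts (see [7], [18]).

**(A)** $B$ is reflexive, so bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, and continuous convex functionals are weakly lower semicontinuous. Hence such a functional attains its minimum on any nonempty closed convex set, provided that it tends to $+\infty$ with the norm.

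**(B)** The mapping $J$ satisfies $\langle Jx,x\rangle=\|x\|^2$ and $\|Jx\|=\|x\|$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. It is onto, since a minimizer $y$ of $\|\cdot\|^2-2\langle p,\cdot\rangle$ satisfies $Jy=p$.

**(C)** A continuous convex functional $f$ has a subgradient at every point. If $g$ is also continuous and convex and $x$ minimizes $f+g$ on $\Omega$, then $x$ minimizes $\langle u,\cdot\rangle+g$ on $\Omega$ for some $u\in\partial f(x)$. This is the Moreau–Rockafellar sum rule.

The functional $W(x,\cdot)$ is convex and vanishes at $x$. From $\langle Jx,z\rangle\le\|x\|\|z\|$ we get

$$(\|x\|-\|z\|)^2\le W(x,z), \tag{3.1}$$

and expanding the definition of $W$ gives the three-point identity

$$2\langle Jx-Ja,z-x\rangle=W(a,z)-W(x,z)-W(a,x). \tag{3.2}$$

**Lemma 3.1.** *If $\|x\|,\|z\|\le R$ and $\|x-z\|\ge\varepsilon>0$, then*

$$\varepsilon\,\delta(\varepsilon/R)\le4\sqrt{W(x,z)}.$$

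*In particular, $W(x,z)=0$ only if $x=z$.*

*Proof.* By convexity, $W(x,v)\le W(x,z)$ for every $v$ in the segment $[x,z]$. So, by (3.1), the norm of every point of this segment is within $\sqrt{W(x,z)}$ of $\|x\|$. Put $m=\max\{\|x\|,\|z\|\}\in[\varepsilon/2,R]$. Applying the definition of $\delta$ to $x/m$ and $z/m$, we obtain

$$\frac\varepsilon2\,\delta(\varepsilon/R)\le m\,\delta(\varepsilon/R)\le m-\left\|\frac{x+z}2\right\|\le2\sqrt{W(x,z)}.\qquad\blacksquare$$

**Lemma 3.2.** *For each $y\in B$, the functional $W(y,\cdot)$ has a unique minimizer $x=\Pi_\Omega(y)$ on $\Omega$, and*

$$\langle Jx-Jy,z-x\rangle\ge0\quad\text{for all }z\in\Omega. \tag{3.3}$$

*Proof.* A minimizer $x$ exists by (A) and (3.1). The derivative of $W(y,\cdot)$ at $x$ in the direction $z-x$ is nonnegative, which is (3.3). Then (3.2) gives $W(y,z)\ge W(y,x)+W(x,z)$ for $z\in\Omega$, so $x$ is unique by Lemma 3.1. ∎

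**Remark 3.3.** Since $2\langle Jx-Jz,x-z\rangle=W(x,z)+W(z,x)$, the hypotheses of Lemma 3.1 imply

$$\langle Jx-Jz,x-z\rangle\ge\frac{\varepsilon^2}{16}\,\delta(\varepsilon/R)^2.$$

For smooth spaces this contains [15, Theorem 3.4].

## 4. Convex functionals in a smooth uniformly convex space

### 4.1. The constrained problem: proof of convergence

**Theorem 4.1.** *Let $B$ be uniformly convex and smooth, $\Omega\subset B$ closed and convex, and $f:B\to\mathbb R$ convex and continuous. Suppose that $X^*\ne\emptyset$ and fix $x^*\in X^*$. For any $x^0\in\Omega$ and any positive parameters $\lambda_k$, method (1.2) has the following properties:*

(i) *$\{x^k\}$ is well defined and bounded;*

(ii) *$\lambda_k^{-1}(f(x^{k+1})-f^*)\to0$;*

(iii) *if $\lambda_k\le\lambda$, then every weak accumulation point belongs to $X^*$;*

(iv) *if $\lambda_k\le\lambda$, then $f(x^k)\downarrow f^*$;*

(v) *$\|x^{k+1}-x^k\|\to0$;*

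(vi) *if $\lambda_k\le\lambda$, then $\langle u^k,x^k-x^*\rangle\to0$ for suitable $u^k\in\partial f(x^k)$;*

(vii) *if $\lambda_k\le\lambda$ and $J$ is weakly sequentially continuous, then $\{x^k\}$ converges weakly to a point of $X^*$.*

*Proof.* (i) Given $x^k$, let $F=f+\frac{\lambda_k}2W(x^k,\cdot)$. Since $f$ has a continuous affine minorant, (3.1) and (A) show that $F$ has a minimizer $x$ on $\Omega$. By (C), $x$ also minimizes $\langle u,\cdot\rangle+\frac{\lambda_k}2W(x^k,\cdot)$ on $\Omega$ for some $u\in\partial f(x)$. If we choose $y$ with $Jy=Jx^k-u/\lambda_k$, this functional differs from $\frac{\lambda_k}2W(y,\cdot)$ by a constant. Thus $x=\Pi_\Omega(y)$, and $(x,y)$ solves (1.2).

Now let $(x^{k+1},y)$ be any solution of (1.2), and put $u^{k+1}=\lambda_k(Jx^k-Jy)\in\partial f(x^{k+1})$. For $z\in\Omega$, the subgradient inequality, (3.3) and (3.2) give, in this order,

$$\begin{aligned}
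\frac2{\lambda_k}\big(f(x^{k+1})-f(z)\big)&\le\frac2{\lambda_k}\langle u^{k+1},x^{k+1}-z\rangle\\
&\le2\langle Jx^{k+1}-Jx^k,z-x^{k+1}\rangle\\
&=W(x^k,z)-W(x^{k+1},z)-W(x^k,x^{k+1}).
\end{aligned} \tag{4.1}$$

For $z=x$ this says that $\frac{\lambda_k}2W(x^{k+1},x)\le F(x)-F(x^{k+1})\le0$. Hence $x^{k+1}=x$, and the sequence is well defined.

For $z\in X^*$ the left side of (4.1) is nonnegative. So $W(x^k,z)$ is nonincreasing, hence convergent, and $\{x^k\}$ is bounded by (3.1).

(ii), (v), (vi) Take $z=x^*$ in (4.1). Each of the three numbers

$$\frac2{\lambda_k}\big(f(x^{k+1})-f^*\big),\qquad W(x^k,x^{k+1}),\qquad\frac2{\lambda_k}\langle u^{k+1},x^{k+1}-x^*\rangle$$

lies between $0$ and $W(x^k,x^*)-W(x^{k+1},x^*)$, and therefore tends to $0$. The first limit is (ii). The second gives (v), by boundedness and Lemma 3.1. The third gives (vi), with $u^0\in\partial f(x^0)$ arbitrary.

(iii), (iv) Taking $z=x^k$ in (4.1) gives $f(x^{k+1})\le f(x^k)$. Together with (ii) and $\lambda_k\le\lambda$, this proves (iv). By (A), a weak accumulation point $a$ then satisfies $a\in\Omega$ and $f(a)\le f^*$, which is (iii).

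(vii) Let $a$ and $b$ be weak accumulation points. Both lie in $X^*$, so

$$W(x^k,b)-W(x^k,a)=\|b\|^2-\|a\|^2-2\langle Jx^k,b-a\rangle$$

converges. By the hypothesis on $J$, its limit is $W(a,b)\ge0$ along a subsequence tending weakly to $a$, and $-W(b,a)\le0$ along one tending weakly to $b$. Hence $W(a,b)=0$, and $a=b$. By (A), a bounded sequence with only one weak accumulation point converges weakly to it. ∎

**Remark 4.2.** Uniformly smooth spaces are smooth, so Theorem 4.1 contains Theorem 2.1. The standing bound $\lambda_k\le\lambda$ of [2] cannot simply be deleted from (iii), (iv), (vi) or (vii). Take $B=\Omega=\mathbb R$, $f(x)=x^2/2$, $x^0=1$ and $\lambda_k=(k+1)(k+3)$. Then $x^k=(k+2)/(2k+2)\to1/2$, and all four conclusions fail.

### 4.2. The constrained problem: rate of the functional values

The estimate of [8] and [6] follows from the same inequality in the usual way.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, for all $n\ge1$,*

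$$f(x^n)-f^*\le\frac{W(x^0,x^*)}{2\sum_{k=0}^{n-1}\lambda_k^{-1}}.$$

*Proof.* Sum (4.1) with $z=x^*$ over $k<n$, and use $f(x^n)\le f(x^{k+1})$. ∎

For $\lambda_k\le\lambda$ the right side is at most $\lambda W(x^0,x^*)/(2n)$. In [2, Theorem 4.11], the order $1/n$ is obtained when $\Omega=B$ and the modulus of convexity of $B^*$ has a quadratic lower bound.

## 5. Convergence analysis for duality mappings with a gauge

A *gauge* is a continuous, strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. Its duality mapping is given by $J_\varphi x=\varphi(\|x\|)Jx/\|x\|$ for $x\neq0$, and $J_\varphi0=0$.

Item (vii) is proved in [2] for the mapping $J$ itself, as in Theorem 2.1, but its wording there asks only that some duality mapping be weakly continuous. We show that it is also true when arbitrary gauges are allowed. The method is unchanged and still uses $J$.

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.1, with $\lambda_k\le\lambda$. If $J_\varphi$ is weakly sequentially continuous for some gauge $\varphi$, then $\{x^k\}$ converges weakly to a point of $X^*$.*

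*Proof.* If $\liminf\|x^k\|=0$, then $0\in X^*$ by Theorem 4.1(iii). In this case $\|x^k\|^2=W(x^k,0)$ is nonincreasing, and $x^k\to0$.

Otherwise, let $z_1,z_2\in X^*$ be weak accumulation points. It suffices to show that they coincide. Choose subsequences tending weakly to $z_1$ and $z_2$ whose norms tend to limits $r_1$ and $r_2$, labeled so that $r_1\ge r_2>0$. Along the $i$-th subsequence, $Jx^k$ tends weakly to $p_i=r_iJ_\varphi z_i/\varphi(r_i)$. With $a_i=\|z_i\|$ and $b_i=\|p_i\|$, we have

$$a_i\le r_i,\qquad \frac{b_i}{r_i}=\frac{\varphi(a_i)}{\varphi(r_i)},\qquad\langle p_i,z_i\rangle=a_ib_i. \tag{5.1}$$

Since $W(x^k,z_j)$ has the same limit along both subsequences,

$$r_1^2-r_2^2=2\langle p_1-p_2,z_j\rangle,\qquad j=1,2. \tag{5.2}$$

Using $\langle p_i,z_j\rangle\le a_jb_i$, we deduce

$$2a_1(b_1-b_2)\le r_1^2-r_2^2\le2a_2(b_1-b_2). \tag{5.3}$$

Suppose that $r_1>r_2$. Then (5.3) forces $b_1>b_2$ and $a_1\le a_2$. By (5.1), $b_1/r_1\le b_2/r_2\le1$, so that

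$$b_1-b_2\le\frac{b_2}{r_2}(r_1-r_2)\le r_1-r_2.$$

Now (5.3) gives $r_1^2-r_2^2\le2r_2(r_1-r_2)$, that is, $(r_1-r_2)^2\le0$. This contradiction shows that $r_1=r_2$.

By (5.1), $b_1-b_2$ now has the sign of $a_1-a_2$, while (5.3) gives $(a_1-a_2)(b_1-b_2)\le0$. Hence $a_1=a_2$. If this common value is $0$, then $z_1=z_2=0$. If not, $p_i=cJz_i$ with the same constant $c>0$ for both indices, and (5.2) yields $\langle Jz_1-Jz_2,z_1-z_2\rangle=0$. By Remark 3.3, $z_1=z_2$. ∎

**Corollary 5.2.** *Let $B=\ell^p$, $1<p<\infty$, and assume the hypotheses of Theorem 4.1, with $\lambda_k\le\lambda$. Then $\{x^k\}$ converges weakly to a solution of (1.1).*

*Proof.* For $\varphi(t)=t^{p-1}$ we have $J_\varphi x=(|x_n|^{p-1}\operatorname{sign}x_n)_n$. In $\ell^p$ and in its dual, a sequence converges weakly if and only if it is bounded and converges coordinatewise. So $J_\varphi$ is weakly sequentially continuous, and Theorem 5.1 applies. ∎

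**Remark 5.3.** For $p\ne2$ the corollary is not a case of Theorem 4.1(vii), because $J$ is not weakly sequentially continuous on $\ell^p$ (see [17]). Indeed, $e_1+e_n$ tends weakly to $e_1$, while $J(e_1+e_n)$ tends weakly to $2^{(2-p)/p}Je_1$.
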